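# Bounding the Number of Connections in ReLU Generative Networks for Trees with a Given Tree Edit Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative networks can produce the trees similar to a given tree without any training. Ghafoor and Akutsu constructed such ReLU networks, with constant depth, $O(d)$ inputs and size $O(n^3)$, for a tree with $n$ edges and edit distance $d$. They left pruning and compression as future work. In this paper, we show how far the number of connections can be reduced.

First, we prove that no constant-depth network with $O(d)$ inputs achieves $O(n)$ connections when $d$ and $n/d$ both grow. This holds even if its graph, its real weights and its encoding of the edit operations are all chosen for the given tree. Second, assuming a theorem from a recent preprint on the asymptotic spectrum of tensors, we raise the lower bound to $n\,d^{\Omega(1/L^3)}$ for $L$ hidden layers, large alphabets and at most $\sqrt n$ inputs. Third, for $d\le n^{1/10}$, we construct networks with $n\,d^{O(1/L)}$ connections that generate exactly the trees within distance $d$, including those that need nested insertions.

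**Keywords:** Generative networks; ReLU function; tree edit distance; Euler string; sparse networks; lower bounds

## 1 Introduction

A generative network turns a short random sequence into a large object. For structured objects, one would like every admissible object to be generated, and nothing else. The cost of storing and evaluating such a network is governed by its number of connections, which is the quantity that pruning reduces.

The dependence of network size on depth has been studied mostly for computing a prescribed function. Telgarsky [1] separated deep from shallow ReLU networks, and Safran [2] proved superlinear bounds for computing the maximum. A generator has more freedom, since only its set of outputs is prescribed.

Tai [3] described tree edit distance by mappings between trees, and Klein [4] used Euler strings to compute it. Ghafoor and Akutsu constructed constant-depth ReLU generators for similar strings [5], trees [6] and graphs [7]. Their general tree network has $7d$ inputs and $O(n^3)$ nodes, and it omits nested insertions. They give no lower bound, and propose pruning and compression as the next step.

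In circuit complexity, bounds of inverse-Ackermann type on the number of wires were obtained by Dolev et al. [8], Pudlák [9], and Raz and Shpilka [10]. Pudlák et al. [11] treated shifts, and Cherukhin [12] treated convolution. Goldreich and Tal [13] used well-chosen submatrices to study random Toeplitz matrices. Recently, an OpenAI preprint on tensors [14] led to polynomially superlinear bounds for bounded-depth linear circuits computing Fourier transforms. Tomar [15] reviews and extends these, and gives further conditional bounds for shifting.

These results concern linear circuits, or circuits that receive their data as input. A generator is nonlinear, may store the tree in its weights in any preprocessed form, and may choose which input produces which output. Counting all its parameters does not give a superlinear bound either, because the tree has only $n$ labels.

We overcome these difficulties and obtain what are, to our knowledge, the first superlinear lower bounds for this problem. The table summarizes the results for $7d$ inputs, large $d\le n^{1/10}$ and a fixed number $L$ of hidden layers. Each $\beta_h$ is unbounded, with $\beta_1\approx\log\log$ and $\beta_2=\Theta(\log^*)$.

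| Setting | Connections | Result |
|---|---|---|
| $n^{\Omega(1)}$ labels, graph chosen for the tree | $\Omega(n\,\beta_{\lceil L/2\rceil}(d))$ | Theorem 1(i) |
| Two labels, one graph for all trees | $\Omega(n\,\beta_L(d))$ | Theorem 1(ii) |
| Large alphabet, graph chosen for the tree, assuming [14] | at least $n\,d^{\Omega(1/L^3)}$ | Theorem 2 |
| Every tree and alphabet, $L$ above an absolute constant | at most $n\,d^{O(1/L)}$ | Theorem 3 |

Section 2 gives the definitions. Section 3 finds a small subnetwork inside any sparse network. The two lower bounds are discussed in Sections 4 and 5, and the construction in Section 6. Section 7 concludes. The proofs of the three theorems are in the Appendix.

## 2 Preliminaries

We write $[p]=\{1,\dots,p\}$. Trees are rooted and ordered, with labels from $\Sigma=[m]$. A substitution changes a label. A deletion replaces a vertex by the sequence of its children, and an insertion is the inverse of a deletion. As in [6], the root is never edited.

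The Euler string $E(T)=t_1,\dots,t_{2n}$ of a tree with $n$ edges records a depth-first search. It lists $a$ on entering a non-root vertex with label $a$, and $a+m$ on leaving it.

A network has $q$ input nodes, $L$ layers of hidden ReLU nodes, and affine output nodes. Its *connections* are the edges of its graph, and they may skip layers. Weights and biases are arbitrary real numbers.

We use the three kinds of networks in [6] that change the size of the tree.

- A TD$_d$-generative ReLU generates the trees obtained by at most $d$ deletions. Its $2n$ outputs hold the Euler string, followed by copies of a padding symbol $B$.
- A TI$_d$-generative ReLU generates the trees obtained by $d$ insertions, on $2n+2d$ outputs.
- A TE$_d$-generative ReLU generates the trees within distance $d$, on $2n+2d$ outputs with padding.

The lower bounds need only a weak property of these networks. We say that a network **$d$-shifts** $a\in\mathbb R^n$ if it has output nodes $y_1,\dots,y_n$, and there are inputs $x_1,\dots,x_d\in\mathbb R^q$, such that

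$$y_i(x_s)=a_{i+s}\qquad\text{whenever } s\in[d],\ i+s\le n. \tag{1}$$

Let $S(a)$ be the star whose $n$ leaves have labels $a_1,\dots,a_n$.

**Proposition 1.** For $d\le n$, every TD$_d$-generative ReLU for $S(a)$ $d$-shifts $a$. Every TI$_d$- or TE$_d$-generative ReLU for $S(a)$ $d$-shifts the reverse of $a$.

*Proof.* After the first $s$ leaves are deleted, output $2i-1$ holds $a_{i+s}$.

For the other two kinds, insert $s$ leaves before the first leaf and $d-s$ leaves after the last. The Euler string fills all outputs, and output $2i-1$ holds $a_{i-s}$ for $s<i\le n$. Reversing both index sets gives (1). ∎

**Example 1.** For $m=5$ and $a=3,2,4,1$, the Euler string is $3,8,2,7,4,9,1,6$. Deleting the first leaf gives $2,7,4,9,1,6,B,B$, whose odd positions begin with $a_2,a_3,a_4$.

No nested insertion is used, and the behavior on other inputs is irrelevant. Some bound on $q$ is necessary, since the identity network on $n$ inputs shifts every $a$.

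In the lower bounds, a network with $W$ connections is put in *normal form* as follows. Keep only the outputs $y_1,\dots,y_n$ and the hidden nodes that reach them. Replace each bias by an edge from one extra input with value 1. There are then at most $2W+n$ edges, and every non-input node has an incoming edge.

## 3 Identification of a Small Subnetwork

Write $f^{(t)}$ for the $t$-th iterate of $f$, and define

$$A_1(x)=2^{2^x},\qquad A_{h+1}(x)=A_h^{(x)}(1),\qquad \beta_h(R)=\max\{x\in\mathbb N: A_h(x)\le R\}.$$

Given a set $Z$ of hidden nodes, an edge $e$ *sees* a node $v$ if some directed path starts with $e$, ends at $v$, and has no node in $Z$ except possibly its first.

Lemma 1 uses the degree-gap argument of [8–10]. We need a version in which the scale $\rho$ is bounded independently of $n$.

**Lemma 1.** For each $h\ge1$ there is a constant $c_h$ with the following property. Consider a graph with hidden layers $1,\dots,2h$, possibly empty, with $n$ outputs and at most $Cn$ edges, where $C\ge1$. Let $0<\delta<1$ and $\rho_0=\lceil 2C/\delta\rceil$. Then there are an integer $\rho\ge\rho_0$, a set $Z$ of hidden nodes, and a set $X$ of edges and outputs such that:

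1. $\rho^7\le A_h(c_h\rho_0)$;
2. $|Z|\le hn/\rho^5$ and $|X|\le h\delta n$;
3. every edge in $X$ ends in one of the layers $1,\dots,h$;
4. there are at most $\rho^3n$ pairs of an edge $e\notin X$ and an output $y\notin X$ such that $e$ sees $y$.

*Proof.* Put $G_0(x)=x^7$ and $G_{j+1}(x)=G_j^{(x^2)}(x)$. Start with $Z=X=\emptyset$.

The *load* of a node in layers $1,\dots,h$ is the number of edges outside $X$ that see it. The load of a later node is the number of outputs outside $X$ that it reaches by paths avoiding $Z$. Loads cannot increase when $Z$ or $X$ grows.

Stage $i=1,\dots,h$ treats layers $i$ and $2h+1-i$. It chooses $\rho_i\ge\rho_{i-1}$ so that all treated nodes outside $Z$ have load at most $\rho_i$.

At the start of stage 1, the total load of its two layers is at most $Cn$. At the start of stage $i>1$, it is at most $(\rho_{i-1}+1)Cn$, since each edge entering layer $i$ or leaving layer $2h+1-i$ contributes at most $\rho_{i-1}+1$. In both cases it is at most $\delta\tau n$, where $\tau=\rho_0$ for $i=1$ and $\tau=\rho_{i-1}^2$ otherwise.

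Put $u_0=\rho_{i-1}$ and $u_{t+1}=G_{h-i}(u_t)$. For some $t<\tau$, the nodes of the two layers with load in $(u_t,u_{t+1}]$ have total load at most $\delta n$. Add to $X$ all edges and outputs counted by these loads, which then become zero. Add to $Z$ the nodes of the two layers whose load exceeded $u_{t+1}$, and set $\rho_i=u_t$.

Let $\rho=\rho_h$. For $i>1$ we have

$$G_{h-i}(\rho_i)=u_{t+1}\le u_\tau=G_{h-i+1}(\rho_{i-1}).$$

Hence $u_{t+1}\ge G_0(\rho)=\rho^7$ at every stage. Each stage therefore adds at most $\tau n/\rho^7\le n/\rho^5$ nodes to $Z$. This proves items 2 and 3.

For item 4, an edge ending after layer $h$ sees at most $\rho$ outputs outside $X$. Any other pair is joined through an edge from layers $1,\dots,h$ to a later layer, and each such edge serves at most $\rho^2$ pairs. The total is at most $(\rho+\rho^2)Cn\le\rho^3n$.

Finally, stage 1 gives $\rho^7\le G_{h-1}^{(\rho_0)}(\rho_0)$. So item 1 follows from the estimate $G_j^{(t)}(x)\le A_{j+1}(c(t+x))$, where $c$ depends only on $j$. For $j=0$, it holds because $x^{7^t}\le A_1(x+3t)$. If it holds for $j$, then $G_{j+1}(x)\le A_{j+1}(2cx^2)\le A_{j+1}^{(p)}(x)$ for a constant $p$, because $A_{j+1}(x)\ge2^x$. Thus

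$$G_{j+1}^{(t)}(x)\le A_{j+1}^{(pt)}(x)\le A_{j+2}(pt+x).\qquad ∎$$

Lemma 2 bounds what a small subnetwork can output. It is the usual layer-by-layer count of sign patterns [16, 17], with the inputs also treated as unknowns.

**Lemma 2.** Fix a network graph with at most $L$ hidden layers and no biases, to be evaluated on $r$ input vectors. Let $K$ be an integer that is at least the number of edges plus $r$ times the number of sources. For each output and each evaluation, record which label in $[m]$ the output equals, if any. As the weights and inputs vary, at most $(8e(L+2)rm)^{K(L+1)}$ records occur.

*Proof.* By Warren's bound [16, Corollary 2.1], $M\ge K$ polynomials of degree at most $D$ in $K$ real variables have at most $(8eDM/K)^K$ sign patterns, with zero allowed as a sign.

Fix the signs in the earlier layers. The at most $rK$ pre-activations of the next layer are then polynomials of degree at most $L+2$ in the weights and inputs. In the output layer, subtract each of the $m$ labels from each of them. Apply the bound with $M=rKm$ to each of the $L+1$ layers. ∎

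## 4 TD$_d$, TI$_d$, TE$_d$-generative ReLU: A Superlinear Bound

Over $r$ shifts, about $n/r$ randomly chosen outputs display a constant fraction of all labels. By Lemma 1, in a sparse network there is an $r$ for which these outputs depend on far fewer than $n$ unknowns. Lemma 2 turns this into Theorem 1, which is unconditional.

**Theorem 1.** For all $L,\kappa\ge1$ there are $c,R_0>0$ with the following property. Let $R=\min\{d,\,n/(q+1)\}\ge R_0$ and $d\le n$. Consider generative ReLU networks of any one of the kinds TD$_d$, TI$_d$ and TE$_d$, with $q$ inputs and $L$ hidden layers.

(i) Suppose $m\ge n^{1/\kappa}$. For all but a fraction $m^{-n/16}$ of the sequences $a\in\Sigma^n$, every such network for $S(a)$ has more than $c\,n\,\beta_{\lceil L/2\rceil}(R)$ connections.

(ii) Suppose $m\ge2$. A fixed graph with at most $c\,n\,\beta_L(R)$ connections can be weighted to give such a network for at most a fraction $m^{-n/16}$ of the stars $S(a)$.

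The proof is in the Appendix.

## 5 TD$_d$, TI$_d$, TE$_d$-generative ReLU: A Polynomial Bound

For a large alphabet, the labels can be treated as real variables. Differentiating with respect to them removes the nonlinearity.

**Lemma 3.** Let $d\le n/2$ and $N=n-d$. Let $\mathcal A\subseteq\mathbb R^n$ consist of the vectors that are $d$-shifted by some network with $q$ inputs, $L$ hidden layers and at most $W$ connections. Then either a nonzero polynomial vanishes on $\mathcal A$, or there is a decomposition

$$\mathbf 1_{j=i+s}=\sum_v f_v(j,s)\,g_v(s,i)\qquad(j\in[n],\ s\in[d],\ i\in[N]) \tag{2}$$

such that, for every $k\ge L+1$,

$$\sum_v(\iota_v o_v)^{1/k}\le 6W+3n+qn^{2/k}. \tag{3}$$

Here $\iota_v$ is the rank of the matrix $f_v$, and $o_v$ is the number of $i$ with $g_v(\cdot,i)\ne0$.

*Proof.* There are finitely many graphs in normal form, and finitely many choices of the nodes that are active on $x_1,\dots,x_d$. Each choice contributes a semialgebraic subset of $\mathcal A$. If all these subsets have empty interior, a nonzero polynomial vanishes on their union.

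Otherwise, fix a choice whose subset has interior points. The weights $w(a)$ and inputs $x_s(a)$ can be selected as semialgebraic functions of $a$, and such functions are differentiable on a nonempty open set [18]. With the active nodes fixed, the left side of (1) is a polynomial in $w$ and $x_s$. Differentiating (1) with respect to $a_j$ at one point gives

$$\mathbf 1_{j=i+s}=\sum_{(e_0,\dots,e_p)}\frac{\partial w_{e_0}}{\partial a_j}\,z(e_0,s)\prod_{t=1}^{p}c(e_t,s)+\sum_{u=1}^q\frac{\partial x_{s,u}}{\partial a_j}\,\frac{\partial y_i}{\partial x_{s,u}}.$$

The first sum is over all directed paths ending at $y_i$. The number $z(e,s)$ is the value of the tail of $e$ on input $x_s$. The number $c(e,s)$ is $w_e$ if that tail is active on $x_s$, and zero otherwise.

Each of the last $q$ terms has the form required in (2), with $\iota o\le n^2$.

Order the non-input nodes by total degree, breaking ties arbitrarily. Group the paths by the highest node $v$ among the heads of their edges. A path in this group consists of a prefix ending at $v$ and a possibly empty suffix starting at $v$, and the two are chosen independently. So the group sums to a product $f_v(j,s)g_v(s,i)$.

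Each prefix contributes a matrix of rank at most one to $f_v$, and each suffix contributes one value of $i$ to $g_v$. If $v$ is in layer $\ell$ and $\Delta=\deg v+1$, there are at most $\Delta^\ell$ prefixes and $\Delta^{L+1-\ell}$ suffixes. Hence $(\iota_vo_v)^{1/k}\le\deg v+1$. These quantities sum to at most $3(2W+n)$. ∎

We bound the left side of (3) from below by the method of Euclidean prices [14, 15]. A tensor will be an element of $V_1\otimes V_2\otimes V_3\otimes V_4$, where the $V_i$ are finite-dimensional real spaces. The four factors are called *parties*, and a *restriction* applies a linear map to each. A *wire* of dimension $M$ between two parties is $\sum_{t\in[M]}e_t\otimes e_t$, with the other two factors one-dimensional.

A *spectral point* [19] is a nonnegative function $\Phi$ on tensors with four properties: it does not increase under restriction, it is additive under direct sums, it is multiplicative under party-wise tensor products, and it equals 1 on the scalar 1. In particular, $\Phi(S+S')\le\Phi(S)+\Phi(S')$.

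**Hypothesis F.** For any four distinct points $P_1,\dots,P_4$ in the Euclidean plane, there are a spectral point $\Phi$ and a number $\lambda>0$ such that the wire of dimension 2 between parties $i$ and $j$ has value $2^{\lambda|P_iP_j|}$ for all $i\ne j$.

This is the four-point planar case of [14, Theorem 1.2], taken from the account in [15, Sections 1.2 and 1.4]. We have not verified its proof. Following [15], we mark the result that depends on it.

We identify each party with its point. Comparing tensor powers shows that a wire of dimension $M$ has value $M^{\lambda|P_iP_j|}$. Subadditivity gives $\lambda|P_iP_j|\le1$.

The bounds for linear circuits in [15] use that both factors of each term are sparse. In (2), $f_v$ has low rank but may be dense, because the weights depend on the tree arbitrarily. We handle this with a different placement of the parties and two applications of Lemma 4. That lemma is a form of the copying inequality of [14], and we claim no novelty for it. Its quadratic weights go back to Strassen [19].

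**Lemma 4.** Let $\Phi$ and $\lambda$ be as in Hypothesis F. Suppose that the basis vectors of two parties $P,P'$ carry marks in $[M]$, and that both have the same mark $h$ in every nonzero entry of $S$. Obtain $S'$ by appending $h$ to the index of a third party $Y$. Then

$$\Phi(S')\le 64\,\Phi(S)\,M^{\lambda(|YP|+|YP'|-|PP'|)/2}.$$

*Proof.* We first recall a standard fact. Give integer weights to the basis vectors of each party so that every nonzero entry of a tensor $U$ has total weight in $[0,D]$. If $U_0$ is the part of weight zero, then $\Phi(U_0)\le\Phi(U)$.

Indeed, multiplying each entry by $t^{\text{weight}}$ gives a restriction $U(t)$ of $U$ for $t\ne0$. By interpolation, $U_0^{\otimes p}$ is a linear combination of $pD+1$ tensors $U(t)^{\otimes p}$. So $\Phi(U_0)^p\le(pD+1)\Phi(U)^p$, and we let $p\to\infty$.

Now consider the following tensor on $Y,P,P'$:

$$\Gamma=\sum_{g,u\in[M]}e_g\otimes e_u\otimes e_{u+2g}.$$

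It describes a product of polynomials whose result has fewer than $3M$ coefficients. By interpolation, it is a restriction of the three-party diagonal tensor of size $3M$.

Join the three parties pairwise by wires of dimension $K=\lceil3\sqrt M\rceil\le4\sqrt M$, with indices $x,y,z$. Some value $c$ of $x+y+z$ is taken by at least $K^2/3\ge3M$ triples, and these form a diagonal tensor. The weight $(x+y+z-c)^2$ is a sum of weights of the three parties, since each monomial involves at most two indices. Therefore

$$\Phi(\Gamma)\le64\,M^{\lambda(|YP|+|YP'|+|PP'|)/2}.$$

In $S\otimes\Gamma$, write $v=u+2g$. Assign weight $g^2$ at $Y$, weight $hu+h^2$ at $P$, and weight $-hv$ at $P'$. The total is $(g-h)^2$, so the part of weight zero has $g=h$. After $P'$ renames $v$ as $v-2h$, this part is $S'$ tensored with a wire of dimension $M$ between $P$ and $P'$. Hence $\Phi(S')M^{\lambda|PP'|}\le\Phi(S)\Phi(\Gamma)$. ∎

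**Theorem 2.** Assume Hypothesis F. There is an absolute constant $c>0$ with the following property. Let $k\ge L+1$, $1\le d\le n/2$ and $q\le n^{1-2/k}$. For a fraction of the sequences $a\in[m]^n$ that tends to 1 as $m\to\infty$, every TD$_d$-, TI$_d$- or TE$_d$-generative ReLU for $S(a)$ with $q$ inputs and $L$ hidden layers has at least

$$c\,n\,d^{1/(16k^3)}-n$$

connections.

The proof is in the Appendix. For $q\le\sqrt n$ we may take $k=L+3$. In that case, $O(n)$ connections require depth $\Omega((\log d)^{1/3})$.

## 6 Sparse TE$_d$-generative ReLU

In this section the inputs are integers from finite ranges, so all intermediate values are bounded. For an integer $z$,

$$\mathbf 1_{z\ge0}=\mathrm{ReLU}(z+1)-\mathrm{ReLU}(z).$$

For a bit $\eta$ and a real number $z$ with $|z|\le C$,

$$\eta z=\mathrm{ReLU}(z-C(1-\eta))-\mathrm{ReLU}(-z-C(1-\eta)).$$

Thus a comparison costs $O(1)$ connections, and selecting one of $p$ numbers costs $O(p)$, both in constant depth.

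Let $Q$ be the least power of two greater than $8d$. Fix a real linear circuit of depth $k$ with $Q\varphi$ wires for the Walsh–Hadamard matrix $H$ of order $Q$.

**Lemma 5.** Given $s\in\{0,\dots,Q-2\}$, a network of depth $O(k)$ with $O(Q^2+pQ\varphi)$ connections can cyclically shift $p$ vectors of length $Q-1$ by $s$ places.

*Proof.* Let $\zeta$ generate $\mathbb F_Q^*$. Store each vector at the points $\zeta^0,\dots,\zeta^{Q-2}$ of the projective line $\mathbb F_Q\cup\{\infty\}$. The shift is the map $x\mapsto x/\alpha^2$, where $\alpha^2=\zeta^s$. Such an $\alpha$ exists because the characteristic is two.

By Hua's classical identity, this map is a composition of three translations and three inversions:

$$x\mapsto x+\alpha\mapsto\frac1{x+\alpha}\mapsto\frac1{x+\alpha}+\frac1\alpha\mapsto\alpha+\frac{\alpha^2}x\mapsto\frac{\alpha^2}x\mapsto\frac x{\alpha^2}.$$

Inversion is a fixed permutation of the coordinates. A translation fixes $\infty$ and acts on the other coordinates as $Q^{-1}HDH$, where $D$ is a diagonal matrix of signs. The $3Q$ signs are looked up once from $s$, using $O(Q^2)$ connections. Each vector then costs $O(Q\varphi)$. ∎

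Let $1\le d\le n^{1/10}$, $b=\lceil\sqrt n\rceil$ and $M=\lceil(2n+2d)/b\rceil$. Lemma 6 uses a random concentrator, as in Pinsker [20].

**Lemma 6.** Let $n$ be large, and consider a table with $M$ rows and $O(b)$ columns. Suppose that at most $2d$ requests are given, each consisting of a row index and a digit in $[8]$. A constant-depth network with $O(n)$ connections either reports a collision or reads all the requested rows. The same holds for overwriting each requested row with data supplied by the first request for it. For every list of row indices, some choice of digits causes no collision.

*Proof.* Give each row a list of eight independent random buckets out of $\lceil\sqrt M\rceil$. The probability that some $p\le M^{1/4}$ rows list fewer than $p$ buckets is at most

$$\sum_{p\ge2}M^p(2\sqrt M)^pM^{-2p}<1.$$

Fix lists for which this does not happen. By Hall's theorem, any $2d\le M^{1/4}$ rows can use distinct buckets.

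A requested row uses the bucket named by the digit of its first request. A collision is reported if two rows use the same bucket. All these control bits cost $O(d^2M)$ connections.

Data move between rows and their buckets through $O(Mb)$ connections, and between buckets and requests through $O(d\sqrt M\,b)$. The total is $O(n)$. ∎

**Theorem 3.** Let $n$ be sufficiently large and $1\le d\le n^{1/10}$. For every alphabet and every tree $T$ with $n$ edges, there is a network with $7d$ integer inputs, depth $O(k)$ and $O(n\varphi)$ connections whose outputs are exactly the padded Euler strings of the trees within distance $d$ of $T$. Its graph does not depend on $T$ or $m$. In particular:

(i) depth $O(k)$ and $O(k\,n\,d^{1/k})$ connections suffice for every $k\ge1$;

(ii) $O_\varepsilon(n(\log 2d)^{1/2+\varepsilon})$ connections suffice for every $\varepsilon>0$ if the depth is unrestricted.

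The proof is in the Appendix.

## 7 Conclusion

We studied how far ReLU generators of similar trees can be pruned. For $d\le n^{1/10}$, constant depth and $O(nd^\varepsilon)$ connections suffice for every $\varepsilon>0$, with nested insertions included. A linear number of connections is impossible at every constant depth as $d$ grows. Under Hypothesis F, a fixed power of $d$ is unavoidable at each depth in any bound that is independent of the alphabet.

The exponent of $d$ is not determined: it lies between $\Omega(1/L^3)$ and $O(1/L)$. Any better depth–size trade-off for the Walsh–Hadamard transform improves the upper bound through Theorem 3. Our polynomial lower bound needs a very large alphabet, and for two labels our bound needs a graph that is independent of the tree. Removing these two conditions, and treating output formats other than the Euler string of [6], are left open.

## References

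[1] M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.

[2] I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.

[3] K.-C. Tai. The tree-to-tree correction problem. J. ACM, 1979.

[4] P. Klein. Computing the edit-distance between unrooted ordered trees. ESA, 1998.

[5] M. Ghafoor, T. Akutsu. On the generative power of ReLU network for generating similar strings. IEEE Access, 2024.

[6] M. Ghafoor, T. Akutsu. Designing ReLU generative networks to enumerate trees with a given tree edit distance. arXiv:2510.10706, 2025.

[7] M. Ghafoor, T. Akutsu. ReLU networks for exact generation of similar graphs. arXiv:2604.05929, 2026.

[8] D. Dolev, C. Dwork, N. Pippenger, A. Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. STOC, 1983.

[9] P. Pudlák. Communication in bounded depth circuits. Combinatorica, 1994.

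[10] R. Raz, A. Shpilka. Lower bounds for matrix product in bounded depth circuits with arbitrary gates. SIAM J. Comput., 2003.

[11] P. Pudlák, V. Rödl, J. Sgall. Boolean circuits, tensor ranks, and communication complexity. SIAM J. Comput., 1997.

[12] D. Cherukhin. Lower bounds for Boolean circuits with finite depth and arbitrary gates. ECCC, 2008.

[13] O. Goldreich, A. Tal. Matrix rigidity of random Toeplitz matrices. STOC, 2016.

[14] OpenAI. Euclidean geometry in the asymptotic spectrum of tensors. Preprint, cited through [15].

[15] T. S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.

[16] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

[17] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.

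[18] L. van den Dries. Tame Topology and O-minimal Structures. Cambridge University Press, 1998, Chapters 6 and 7.

[19] V. Strassen. Relative bilinear complexity and matrix multiplication; The asymptotic spectrum of tensors. J. Reine Angew. Math., 1987 and 1988.

[20] M. Pinsker. On the complexity of a concentrator. 7th International Teletraffic Congress, 1973.

## 8 Appendix

### Proof of Theorem 1

By Proposition 1, it suffices to count the sequences $a\in[m]^n$ that are $d$-shifted by a network with few connections.

In case (i), let $h=\lceil L/2\rceil$. In case (ii), let $h=L$ and number the hidden layers $h+1,\dots,2h$, so that the first $h$ layers are empty. Let $\delta\le1/(4h)$ be a small constant, to be fixed in Step 4.

**Step 1. Choose the scale.** A network with at most $cn\beta_h(R)$ connections has at most $Cn$ edges in normal form, where $C=2c\beta_h(R)+1$. Apply Lemma 1. If $c$ is small and $R_0$ is large in terms of $h$ and $\delta$, then $c_h\rho_0\le\beta_h(R)$. Hence

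$$1/\delta\le\rho,\qquad\rho^7\le R.$$

Put $r=\rho^4$. Then $r\le d$ and $r\le n/4$. We use only the inputs $x_1,\dots,x_r$.

**Step 2. Choose the outputs.** Put each output outside $X$ into a set $I$, independently with probability $1/r$. Call $j\in\{r+1,\dots,n\}$ *covered* if $I$ contains one of $y_{j-1},\dots,y_{j-r}$.

If $p_j$ of these $r$ outputs lie outside $X$, then $j$ is covered with probability

$$1-(1-1/r)^{p_j}\ge p_j/(2r).$$

Moreover, $\sum_jp_j\ge r(n-r-|X|)\ge rn/2$. So at least $n/4$ indices are covered in expectation, and at least $n/8$ are covered with probability at least $1/7$.

By item 4 of Lemma 1, the expected number of edges outside $X$ that see an output in $I$ is at most $n/\rho$. This number exceeds $8n/\rho$ with probability at most $1/8$. Fix a set $I$ that covers at least $n/8$ indices and is seen by at most $8n/\rho$ edges outside $X$.

**Step 3. Extract the subnetwork.** Let $\mathcal H$ consist of all edges that see an output in $I$. If a node is the head of an edge of $\mathcal H$, then all its incoming edges are in $\mathcal H$. Every source of $\mathcal H$ is an input or a node of $Z$.

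Thus $\mathcal H$ computes the outputs in $I$ from the values of its sources. Over the $r$ evaluations, the number of source values is at most

$$r(q+1+|Z|)\le(h+1)n/\rho.$$

In case (i), $X$ has at most $h\delta n$ edges, so Lemma 2 applies with $K=\lfloor(2h+9)\delta n\rfloor$. In case (ii), $X$ has no edges, so it applies with $K=\lfloor(h+9)n/\rho\rfloor$.

**Step 4. Count the sequences.** By (1), the record of $\mathcal H$ determines $a_j$ for every covered $j$. Each record therefore corresponds to at most $m^{7n/8}$ sequences.

In case (ii), the objects $\mathcal H$, $I$ and $r$ depend only on the fixed graph. The number of sequences is at most

$$\bigl(8e(L+2)\rho^4m\bigr)^{(L+1)(h+9)n/\rho}\,m^{7n/8}.$$

Since $\rho\ge1/\delta$ and $m\ge2$, this is at most $m^{15n/16}$ when $\delta$ is small in terms of $L$.

In case (i), these objects may depend on $a$, so we count them too. The graph $\mathcal H$ has at most $K\le n$ nodes and at most $K$ edges. It is described by its edge list and by a layer or output index for each node. Together with $r$, there are at most

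$$n\,(n+L+2)^K(n^2+1)^K\le n^{4K}$$

possibilities, since $n\ge R_0$ is large. The number of sequences is at most

$$n^{4K}\bigl(8e(L+2)nm\bigr)^{K(L+1)}m^{7n/8}.$$

Since $n\le m^\kappa$, this is at most $m^{15n/16}$ when $\delta$ is small in terms of $L$ and $\kappa$. ∎

### Proof of Theorem 2

We show that a decomposition satisfying (2) and (3) forces $W\ge cnd^{1/(16k^3)}-n$. For any smaller $W$, Lemma 3 then gives a nonzero polynomial that vanishes on $\mathcal A$ and does not depend on $m$. It vanishes on a fraction $O(1/m)$ of $[m]^n$, and Proposition 1 completes the proof.

**Step 1. Place the parties.** Apply Hypothesis F to

$$P_1=(0,0),\qquad P_2=(1/k,0),\qquad P_3=(1,0),\qquad P_4=(1,1/k).$$

Since $|P_1P_3|=1$, we have $\lambda\le1$. The four-party diagonal tensor of size 2 has value 2. It is a restriction of the product of the wires of dimension 2 along $P_1P_2$, $P_2P_3$ and $P_3P_4$. Hence $\lambda(1+1/k)\ge1$, and so $\lambda\ge1/2$.

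Associate with any array $\Psi(j,s,i)$ the tensor

$$\sum_{j,s,i}\Psi(j,s,i)\;e_j\otimes e_s\otimes e_{(s,i)}\otimes e_i.$$

Let $S$ be the tensor of the left side of (2), and let $S_v$ be the tensor of the $v$-th term. Then $S=\sum_vS_v$.

**Step 2. Bound each term from above.** Write $f_v(j,s)=\sum_{t\le\iota_v}\alpha_t(j)\gamma_t(s)$. Take three wires: one carrying $t$ between $P_1$ and $P_2$, one carrying $s$ between $P_2$ and $P_3$, and one carrying the $o_v$ relevant values of $i$ between $P_3$ and $P_4$. The four local maps

$$e_t\mapsto\sum_j\alpha_t(j)e_j,\qquad e_{(t,s)}\mapsto\gamma_t(s)e_s,\qquad e_{(s,i)}\mapsto g_v(s,i)e_{(s,i)},\qquad e_i\mapsto e_i$$

restrict their product to $S_v$. By subadditivity and $\lambda\le1$,

$$\Phi(S)\le d^{\lambda(1-1/k)}\sum_v(\iota_vo_v)^{1/k}. \tag{4}$$

**Step 3. Bound $S$ from below.** In $S$, the indices of $P_1$ and $P_3$ both determine $j=i+s$. Copy $j$ to $P_2$ by Lemma 4. This costs only a factor 64, because $P_2$ lies on the segment $P_1P_3$.

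Now the indices of $P_2$ and $P_4$ both determine $i$. Copy $i\bmod d$ to $P_1$. This costs a factor $64d^{\lambda\mu}$, where

$$\mu=\tfrac12\bigl(1/k+|P_1P_4|-|P_2P_4|\bigr).$$

The pair $(i+s,\ i\bmod d)$ determines $(s,i)$, because $s\in[d]$. So in the resulting tensor, each of $P_1,P_2,P_3$ holds $(s,i)$, and $P_4$ holds $i$. This tensor restricts to the direct sum of $N$ wires of dimension $d$ between $P_1$ and $P_3$. Therefore

$$Nd^{\lambda}\le64^2\,d^{\lambda\mu}\,\Phi(S). \tag{5}$$

**Step 4. Compare the bounds.** On $[0,1]$, the derivative of $x\mapsto\sqrt{x^2+k^{-2}}$ is at most $(1+k^{-2})^{-1/2}$. Also, $1-(1+t)^{-1/2}\ge t/4$ for $0\le t\le1$. Hence

$$\frac1k-\mu\ \ge\ \frac1{2k}\Bigl(1-(1+k^{-2})^{-1/2}\Bigr)\ \ge\ \frac1{8k^3}.$$

Combining (3), (4) and (5) with $qn^{2/k}\le n$, $N\ge n/2$ and $\lambda\ge1/2$ gives

$$6W+4n\ \ge\ 64^{-2}N\,d^{\lambda(1/k-\mu)}\ \ge\ 2^{-13}\,n\,d^{1/(16k^3)}.\qquad ∎$$

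### Proof of Theorem 3

For each of the $d$ operations, the input has seven integers:

- a type, which is none, deletion, substitution or insertion;
- two numbers $g,g'\in\{0,\dots,2n\}$;
- two ranks in $[2d]$;
- a label in $\Sigma$;
- a number in $[8^4]$, which encodes four digits for Lemma 6.

If any collision is reported, the network outputs the padded string $E(T)$. This costs $O(n)$ connections.

**Step 1. Read the operations.** Let $\Lambda=14d^2$, and give the symbol $t_i$ the coordinate $i\Lambda$. A deletion or substitution acts on the vertex to which $t_g$ belongs. It is ignored if $g=0$ or if an earlier operation names the same vertex.

An insertion creates two symbols, in the gaps after positions $g$ and $g'$. Number the possible new symbols by $e\in[2d]$. Symbol $e$, with gap $g$ and rank $r$, gets the coordinate

$$g\Lambda+2(2dr+e).$$

All coordinates are even and distinct. Each undeleted non-root vertex and each new vertex thus defines an interval, whose left end is its entering symbol.

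**Step 2. Repair the insertions.** Let $C$ exceed any possible sum of left ends. For a new interval $[u,v]$, let $F(z)$ be the sum of $C+u'$ over all other intervals $[u',v']$ that contain $z$.

We claim that $[u,v]$ crosses no interval if and only if $F(u)=F(v)$. The crossing intervals are those containing exactly one of $u$ and $v$, so equality holds if there are none. Conversely, equality forces equally many of the two kinds, by the choice of $C$. Those containing only $u$ start before $u$, while those containing only $v$ start after $u$. Hence the sums agree only if there are none.

The contribution of all the original intervals to $F(z)$ depends only on the gap of $z$. Store it in a table indexed by $g$, together with the two positions of the vertex of $t_g$. Arrange this table in $M$ rows, and read the at most $2d$ required entries by Lemma 6. Correcting for the deleted and new intervals costs $O(d^2)$ connections.

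Simultaneously replace every new interval $[u,v]$ that fails the test by $[u,u+1]$, which is a leaf. Now no two intervals cross. The surviving symbols, read in the order of their coordinates, form the Euler string of a tree $U$. Deleting the new vertices from $U$ gives $T$ with the specified deletions and substitutions. So $U$ is within distance $d$ of $T$.

Every tree $U$ within distance $d$ arises in this way. An edit sequence preserves the order of the surviving original symbols. So $U$ is described by deleted, relabeled and new vertices, at most $d$ in total. Put each new symbol in the gap just after the preceding surviving original symbol, or in gap 0 if there is none. Let its rank be its order among the new symbols. Then no test fails.

**Step 3. Compute the shifts.** For each of the at most $2d$ deleted, relabeled or inserted symbols $e$, let $p_e$ be one plus the number of surviving symbols with smaller coordinate. These numbers are obtained from the positions and gaps by $O(d^2)$ comparisons. Put

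$$\sigma(i)=\#\{\text{deleted }e:p_e\le i\}-\#\{\text{inserted }e:p_e\le i\},$$

so that $|\sigma(i)|\le2d$. Set $t_i=B$ for $i\notin[2n]$.

If $i=p_e$ for a relabeled or inserted symbol $e$, then output $i$ must be that symbol. Otherwise it must be $t_{i+\sigma(i)}$.

**Step 4. Shift the blocks.** Divide the output into $M$ blocks of length $b$, discarding surplus positions at the end. Each block draws its original symbols from a fixed window of $b+4d$ entries of $t$.

Compute $\sigma$ at the first position of each block, using $O(dM)$ connections. Fill the block as though $\sigma$ were constant on it. To do so, cut it into pieces of length at most $4d$. Each piece is the beginning of a cyclic shift of a fixed string of length $Q-1\ge8d$, and the shift is the same for all pieces of the block. By Lemma 5, a block costs $O(d^2+b\varphi)=O(b\varphi)$ connections.

**Step 5. Correct the remaining blocks.** Only the blocks containing some $p_e$ can be wrong. For each $e$, read the window of its block by Lemma 6. Compute that block directly from Step 3, using $O(bd)$ connections, and write it to the output by Lemma 6 with the same digits. This costs $O(n+bd^2)=O(n)$ connections in total.

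For each edit script, some choice of digits avoids all collisions, so every tree within distance $d$ is generated. The network has depth $O(k)$ and $O(n\varphi)$ connections, and $T$ and $m$ enter only through its weights and biases.

For (i), write $H$ as a Kronecker product of $k$ matrices of order at most $2Q^{1/k}$. This gives $\varphi\le2kQ^{1/k}$. For (ii), use the unconditional result that $H$ has a linear circuit with $O_\varepsilon(Q(1+\log Q)^{1/2+\varepsilon})$ gates of fan-in two [15, Theorem E(a)]. ∎
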